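# A Complete Criterion for Generalizing Experimental Findings in Closed Form

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment is usually run on selected units from one population, while its results are wanted for another population in which only some variables have been measured. Graphical criteria describe when covariate adjustment bridges this gap, but adjustment can fail where other formulas succeed. We determine when any formula succeeds. Given a selection diagram with arbitrary latent confounding, a selection-biased experiment, and a marginal distribution from the target, we prove a necessary and sufficient graphical condition for the target effect to be an arithmetic expression in the data. A polynomial-time algorithm tests the condition and builds the expression from do-calculus identities. Do-calculus therefore derives every effect that has such an expression. To rule out all expressions at once, we construct signed causal models whose data become uniform while their causal effects do not. The condition also characterizes identifiability for a broad class of selection mechanisms. Outside that class, we exhibit an effect that is identifiable but has no closed form.

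## 1. Introduction

Randomization supports causal conclusions about the units that complete a study. Two obstacles separate those conclusions from the population where a decision will be made. Mechanisms may differ between the populations, which is the problem of *transportability*. Inclusion in the sample may also depend on a unit's characteristics or on its response to treatment, which is the problem of *selection bias*.

Correa, Tian and Bareinboim (2019a) studied the two together. Their data are a biased experimental distribution $P_x(v\mid S=1)$ and a target distribution $P^*(w)$ over some of the variables. They gave criteria for the validity of the adjustment

$$P^*_x(y)=\sum_z P_x(y\mid z,S=1)\,P^*(z).$$

When no set is admissible, such criteria do not say whether the experiment can be generalized in some other way.

**Example 1.** *In their gene therapy trial, treatment affects the outcome ($X\to Y$) and has side effects that lead to dropout ($X\to Z_2\to Z_3\to S$). Background factors $Z_1$ affect $X$, $Z_3$ and $Y$, and differ between the populations. There is latent confounding $X\leftrightarrow Z_3\leftrightarrow Y$. No adjustment is valid. Karvanen (2022) found by computer search that*

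$$P^*_x(y)=\sum_{z_1,z_3}P_x(y\mid z_1,z_2,z_3,S=1)\sum_{x'}P^*(z_3\mid x',z_1,z_2)\,P^*(x',z_1).$$

*This requires treatment use to be recorded in the target. If only $Z_1,Z_2,Z_3$ are recorded, could a different formula work?*

A failed search does not answer this question, since it covers only the derivations that the program knows. We answer it for every diagram. For Example 1 the answer is no. Our contributions are the following.

1. **Graphical Characterization.** We give a necessary and sufficient condition for the target effect to have a closed form (Theorem 1). The treatments, outcomes, randomized variables and target measurements are arbitrary sets.
2. **Algorithmic Characterization.** We give a polynomial-time algorithm that returns a formula whenever one exists. It follows that do-calculus is complete for closed-form generalization, and that derivability by do-calculus is decidable in polynomial time for this task.
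3. **Relation to Identifiability.** We give a graphical condition under which having a closed form is equivalent to being identifiable (Theorem 4), and show that the equivalence fails in general (Proposition 1).

## 2. Preliminaries and Related Work

**Structural Causal Models.** We use structural causal models with mutually independent exogenous variables and finite observed domains (Pearl, 2000). The causal diagram is an acyclic directed mixed graph on $V\cup\{S\}$, with $n=|V|$. The binary selection indicator $S$ has no children, but may have parents and bidirected edges. As usual, a mechanism may ignore some of its arguments. The letters $i,j$ denote vertices, and $\sum_N$ sums over the values of the variables in a set $N$.

**Transportability.** A selection diagram also specifies the set $T\subseteq V$ of variables into which a transportability node points. A compatible *pair* consists of a source model, with distribution $P$, and a target model, with distribution $P^*$. Each variable outside $T$ has the same mechanism and the same distribution of exogenous parents in both. The pair is *positive* if $P(v,S=1)>0$ and $P^*(v)>0$ for all $v$.

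**C-factors.** A set is *c-connected* if the bidirected edges among its members connect it. The *c-components* of $N$ are its maximal c-connected subsets, and $c(N)$ is their number. The c-factor $Q[N]$ is the source distribution of $N$ under intervention on all other variables, evaluated at $S=1$ if $S\in N$. Its target counterpart is $Q^*[N]$. In a positive pair all c-factors are positive. We use three standard facts, the first two in both domains.

- **(Q1)** $Q[N]$ depends only on $N$ and its parents. If $i\in N\setminus\{S\}$ has no child in $N$, then $\sum_iQ[N]=Q[N\setminus i]$.
- **(Q2)** $Q[N]$ is the product of $Q[C]$ over the c-components $C$ of $N$.
- **(Q3)** $Q^*[N]=Q[N]$ if $N\cap T=\emptyset$.

The first two are due to Tian and Pearl (2002) and follow from do-calculus (Huang and Valtorta, 2006). The third is Rule 1 applied to the transportability nodes.

**Generalization Beyond Adjustment.** Complete transportability algorithms are available when there is no selection and the target is fully observed (Bareinboim and Pearl, 2013). Correa and Bareinboim (2019) transport statistical relations to a partially observed target. Lee and Bareinboim (2020) give a sound algorithm for partially observed experiments. Neither treats selection. Recovery from selection bias was studied by Bareinboim, Tian and Pearl (2014) and by Correa, Tian and Bareinboim (2019b), whose results with external data are sufficient conditions. Lee, Ghassami and Shpitser (2024) study a different model, in which selection determines the experimental regime. Do-search (Tikka et al., 2021) accepts our inputs, but its worst-case cost is exponential and it has no general completeness guarantee.

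Closest in method are Kivva, Novik and Kiyavash (2026). They exhibit a query that is identifiable from three marginals but has no everywhere-defined rational formula, which shows that do-calculus is incomplete for general data fusion. We adopt their notion of a formula and, like them, extend a polynomial identity beyond the probability simplex. Their argument concerns one diagram without selection. Ours gives a matching criterion and algorithm for every diagram in the present task.

## 3. Generalizing Experimental Findings in Closed Form

Let $E\subseteq V$ be the variables randomized in the source, and $W\subseteq V$ those measured in the target. The *input* consists of the tables

$$P_e(v\setminus e\mid S=1)\ \text{ for all values } e,\qquad\text{and}\qquad P^*(w).$$

The query is $P^*_x(y)$, for disjoint $X,Y\subseteq V$ with $Y\neq\emptyset$. The task of Correa et al. (2019a) is the case $E=X$. The case $E=T=\emptyset$ is recovery from a biased observational study with external data. Throughout,

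$$N_0=(V\setminus E)\cup\{S\}.$$

**Definition 1 (Closed Form).** *The effect is* identifiable *if positive pairs with the same input agree on it. It has a* closed form *if, for all finite domains and all values $x,y$, there are real polynomials $p_1,p_2$ in the entries of the input such that $p_2\ne0$ and $P^*_x(y)=p_1/p_2$ in every positive pair.*

This covers every finite expression built from constants, sums, differences, products and quotients that never divides by zero on a positive pair. In particular, it covers every formula *derivable by do-calculus*, by which we mean obtained from the three rules, the laws of probability and such arithmetic. The expression may even change with the domain sizes.

The criterion uses three graphical notions. The first reflects that a variable missing from $W$ is latent from the target's point of view.

**Definition 2 (Blocks and Hulls).** *A* link *is a bidirected edge, or an arrow whose tail is outside $W$. A set is* linked *if the links among its members connect it. The* blocks *of a set are its maximal linked subsets.*

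*The* hull *$h(B)$ of a linked set $B\subseteq V$ is the largest linked set $M$ with $B\subseteq M\subseteq V$ in which every vertex of $M\setminus B$ has a child in $M$.*

Every block is a union of c-components. The hull exists because the qualifying sets are closed under union. If $B\subseteq B'$ are linked, then $h(B)\cup B'$ qualifies for $B'$, so $h(B)\subseteq h(B')$. A hull larger than $B$ plays the role of a hedge (Shpitser and Pearl, 2006) in the target.

The third notion isolates the part of the selection process that the target data cannot undo.

**Definition 3 (Selection Core).** *A linked set $B\subseteq N_0$ is* opaque *if it contains $S$, or meets $T$, or has a hull that meets $E$. A set $N$ with $S\in N\subseteq N_0$ is* anchored *if all its blocks are opaque and every vertex of $N\setminus\{S\}$ has a child in $N$. The* core *$R$ is the largest anchored set.*

The set $\{S\}$ is anchored. A linked superset of an opaque set is opaque, so unions of anchored sets are anchored. Hence $R$ is well defined.

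**Definition 4 (Block Criterion).** *Let $A$ consist of $Y$ and its ancestors in the diagram with $X$ deleted.*

*(i) A block $B$ of $A$ is* readable *if $B\cap Y\subseteq W$ and $h(B)=B$.*

*(ii) A c-component $D$ of $A$ is* free *if $D\cap(T\cup E\cup R)=\emptyset$ and there is no c-connected set $F$, with $D\subsetneq F\subseteq N_0$, in which every vertex of $F\setminus(D\cup R)$ has a child in $F$.*

*The* block criterion *holds if every block of $A$ is readable or consists of free c-components.*

A readable block is supplied whole by the target. Any other block must be assembled from the experiment, one c-component at a time.

**Theorem 1.** *For every selection diagram and all $E,W,X,Y$, the following are equivalent.*

*(a) The block criterion holds.*

*(b) Algorithm 1, which runs in polynomial time, returns a formula.*

*(c) $P^*_x(y)$ is derivable from the input by do-calculus.*

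*(d) $P^*_x(y)$ has a closed form.*

Theorem 2 gives (a) ⇔ (b) ⇒ (c). We noted above that (c) ⇒ (d), and Theorem 3 gives (d) ⇒ (a). The proofs are in the appendix.

**Example 2.** *In Example 1, the blocks of $A$ are $\{Z_1\}$, which is readable, and $\{Y\}$. If $W=\{X,Z_1,Z_2,Z_3\}$, then $R=\{S\}$ and $\{Y\}$ is free, in agreement with Karvanen's formula. If $X$ is removed from $W$, the arrow $X\to Z_2$ becomes a link. The hulls of $\{Z_2\}$ and $\{Z_3\}$ then contain $X$, and $R=\{Z_1,Z_2,Z_3,S\}$. The set $F=\{Y,Z_3\}$ shows that $\{Y\}$ is not free, so no formula exists.*

**Example 3.** *Adjustment is insufficient even when all covariates precede treatment. Take $E=X$, $T=\emptyset$, $W=\{Z_1,Z_2\}$ and the edges*

$$X\to Y,\qquad Y\leftarrow L_1\to Z_1\to S\leftarrow L_2\to Z_2\to Y,\qquad Z_1\leftrightarrow Z_2.$$

*No subset of $W$ separates $Y$ from $S$. However, $R=\{L_2,S\}$, the block $\{L_2,Z_2\}$ is readable, and the block $\{L_1,Y\}$ consists of two free c-components. Indeed,*

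$$P^*_x(y)=\sum_{l_1,z_2}P_x(y\mid l_1,z_2,S=1)\,P^*(z_2)\sum_{z_1}P_x(l_1\mid z_1,S=1)\,P^*(z_1).$$

## 4. Computing the Formula

Call a quantity *known* if it has been obtained from the input by sums, products and quotients, justified by (Q1)–(Q3). For $M\subseteq V$ and $S\in N\subseteq N_0$, put

$$K^*[M]=\sum_{M\setminus W}Q^*[M],\qquad q[N]=\frac{Q[N]}{P_e(S=1)}.$$

The two inputs are $K^*[V]$ and $q[N_0]$.

**Lemma 1.** *For every linked $B\subseteq V$, the hull $h(B)$ is computable in polynomial time and $K^*[h(B)]$ is known.*

A vertex is *removable* in $N$ if it has no child in its own c-component of $N$. A *known chain* from $N$ is a sequence of sets leading from $N$ to $R$, deleting one removable vertex at a time, with $q$ known for every set in the sequence.

---

**Algorithm 1** Generalize

**Input:** a selection diagram and sets $E,W,X,Y$.

**Output:** a formula for $P^*_x(y)$, or FAIL.

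1. Set $N\leftarrow N_0$ and repeat while either step applies:
   - (a) delete a vertex of $N\setminus\{S\}$ that has no child in $N$;
   - (b) delete a block of $N$ that is not opaque, children before parents.
2. Set $R\leftarrow N$.
3. For each readable block $B$ of $A$, set $\Lambda[B]\leftarrow K^*[B]$.
4. For each c-component $D$ of each remaining block of $A$:
   - If $D$ meets $T\cup E\cup R$, return FAIL.
   - Starting from $N_0$, delete removable vertices outside $D\cup R$ until none remains. Call the result $N_D$.
   - If $D$ is not a c-component of $N_D$, return FAIL.
   - Set $Q[D]\leftarrow q[N_D]/q[N_D\setminus D]$.
5. For each remaining block $B$, set $\Lambda[B]\leftarrow\sum_{B\setminus(W\cup Y)}\prod_{D\subseteq B}Q[D]$.
6. Return $\sum_{(A\cap W)\setminus Y}\prod_B\Lambda[B]$.

---

The next two lemmas supply the values of $q$ used in line 4.

**Lemma 2.** *Line 1 ends at the core, and its deletions form a known chain from $N_0$.*

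This chain may delete the very variables we need. It can, however, be reordered.

**Lemma 3.** *If $N$ has a known chain and $j\in N\setminus R$ is removable in $N$, then $N\setminus j$ has a known chain.*

The lemma is analogous to the commutation of fixing operations (Richardson et al., 2023). Here some steps of the chain use the source and others use the target.

**Theorem 2.** *Algorithm 1 runs in polynomial time and returns a formula exactly when the block criterion holds. The formula equals $P^*_x(y)$ and is derivable by do-calculus. With shared subexpressions, it uses $O(n^3)$ marginalizations, products and quotients of tables.*

Theorem 1 also guides the choice of target measurements. Enlarging $W$ preserves a closed form, so the criterion is monotone in $W$. Starting from any sufficient set, at most $n$ runs of the algorithm yield an inclusion-minimal one.

## 5. Ruling Out All Formulas

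Completeness is usually proved by constructing two models with the same data and different effects. That method cannot prove Theorem 1, because the two models need not exist (Proposition 1). We use instead that a formula valid for all positive models remains valid when the mechanisms take negative values.

**Example 4.** *Take $X\to Y\to S$ with $W=\emptyset$. Let $Y=(a,b)\in\{\pm1\}^2$, and consider the signed model*

$$P_x(a,b)=\tfrac14(1+ta+b),\qquad P(S=1\mid a,b)=\tfrac12(1+ta).$$

*The product is $t^2/8+O(t)$, so the selected distribution becomes uniform as $t\to\infty$. On uniform data, any closed form must report that $b$ has mean $0$. Yet $b$ has mean $1$ for every $t$.*

The general construction uses the core to produce a dominant constant term in the source. It uses the hulls to cancel everything that the target would otherwise detect.

**Theorem 3.** *If the block criterion fails, then $P^*_x(y)$ has no closed form.*

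### 5.1. Closed Form and Identifiability

When the core is c-connected, the cancellation can be made exact with ordinary probabilities.

**Theorem 4.** *Suppose the block criterion fails. Add to the diagram any bidirected edges at $S$, possibly none, that leave $R$ c-connected. In the resulting diagram, $P^*_x(y)$ is not identifiable. In particular, if $R$ is already c-connected, conditions (a)–(d) of Theorem 1 are equivalent to identifiability.*

This covers transportability to a partially observed target without selection, where $R=\{S\}$. It also covers every diagram in which all proper ancestors of $S$ lie in $W\setminus(T\cup E)$, with arbitrary latent confounding of $S$. In that case the blocks of $R$ are c-components, and only the one containing $S$ can be opaque.

Some condition on the core is needed.

**Proposition 1.** *Let $E=X$, $T=\emptyset$ and $W=\{X,Z_1,Z_2\}$, with edges*

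$$X\to Z_1\to Z_3\to S\leftarrow Z_2,\qquad Z_1\to Y\leftarrow Z_2,\qquad X\leftrightarrow Z_2\leftrightarrow Z_1.$$

*Then $P^*_x(y)$ is identifiable but has no closed form.*

By Theorem 4, identification of this kind always depends on assuming that some ancestors of $S$ are not confounded with $S$.

## 6. Conclusions

We characterized when a selection-biased experiment can be generalized by a formula to a partially observed target. The criterion is decidable in polynomial time, and do-calculus attains it. It also characterizes identifiability when the selection core is c-connected. We have not characterized identifiability for the remaining diagrams, where Proposition 1 shows that operations beyond arithmetic are needed. Conditional effects and several biased experiments are also outside the scope of our results.

## A. Appendix: Proofs in Section 4

If $B$ is a block of $N$, then (Q1) and (Q2) give, in either domain,

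$$Q[N]=Q[B]\,Q[N\setminus B],\quad\text{where }Q[N\setminus B]\text{ does not depend on }B\setminus W. \tag{1}$$

### A.1. Proof for Lemma 1

Suppose $K^*[M]$ is known. Two operations preserve this property.

First, we may delete a vertex $i$ with no child in $M$. By (Q1), $K^*[M\setminus i]$ equals $\sum_iK^*[M]$ if $i\in W$, and equals $K^*[M]$ otherwise.

Second, we may pass to a block $M'$ of $M$. Order $M$ topologically and let $M_k$ be its first $k$ vertices. Each $K^*[M_k]$ is known by the first operation. By (1), it is the product of $K^*[M''\cap M_k]$ over the blocks $M''$ of $M$. If the $k$th vertex lies in $M'$, it follows that

$$\frac{K^*[M_k]}{K^*[M_{k-1}]}=\frac{K^*[M'\cap M_k]}{K^*[M'\cap M_{k-1}]}.$$

The product of these ratios is $K^*[M']$.

Now start from $M=V$. As long as $M$ changes, delete childless vertices outside $B$ and pass to the block containing $B$. Neither operation loses a vertex of $h(B)$. The final set qualifies in Definition 2, so it equals $h(B)$. The procedure uses $O(n^2)$ table operations. ∎

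### A.2. Proof for Lemma 2

The inclusion $R\subseteq N$ is invariant. Every vertex of $R\setminus\{S\}$ has a child in $R$, so step (a) cannot delete it. A block of $N$ that meets $R$ contains a block of $R$ and is therefore opaque, so step (b) cannot delete it. The final $N$ is anchored, and hence equals $R$. Each vertex is removable when deleted.

In step (a), $q[N\setminus i]=\sum_iq[N]$.

In step (b), let $B$ be the deleted block. We claim that $h(B)=B$. Since $B$ is not opaque, $h(B)\subseteq N_0$. Suppose an earlier step deleted a vertex of $h(B)$, and take the first such step. That vertex lay outside $B$ and had a child in $h(B)$, so the step was not of type (a). A step of type (b) would have deleted the entire linked set $h(B)$, including $B$, which is impossible. Thus $h(B)\subseteq N$. Since $B$ is a block of $N$, the claim follows.

By Lemma 1, $K^*[B]$ is known. Since $B$ avoids $T$, it equals $\sum_{B\setminus W}Q[B]$. By (1),

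$$Q[B]=K^*[B]\,\frac{q[N]}{\sum_{B\setminus W}q[N]}.$$

If $B'$ is the part of $B$ deleted so far, then $q[N\setminus B']=q[N]\big(\sum_{B'}Q[B]\big)/Q[B]$. Every intermediate value of $q$ is therefore known. ∎

### A.3. Proof for Lemma 3

A removable vertex remains removable in every subset containing it. We move the deletion of $j$ to the front of the chain by adjacent swaps.

Suppose the chain passes through $N'$, $N'\setminus i$ and $N'\setminus\{i,j\}$. Both $i$ and $j$ are removable in $N'$, so it suffices to compute $q[N'\setminus j]$.

If $i$ and $j$ lie in different c-components of $N'$, then (Q2) gives

$$q[N'\setminus j]=\frac{q[N']\;q[N'\setminus\{i,j\}]}{q[N'\setminus i]}.$$

If they lie in the same c-component $C$, we know the ratio

$$r=\frac{q[N']}{q[N'\setminus\{i,j\}]}=\frac{Q[C]}{Q[C\setminus\{i,j\}]}.$$

As $j$ has no child in $C$, the last denominator does not depend on $j$, and $\sum_jr=Q[C\setminus j]/Q[C\setminus\{i,j\}]$. Hence $q[N'\setminus j]=q[N']\big(\sum_jr\big)/r$. ∎

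### A.4. Proof for Theorem 2

Let $D$ avoid $T\cup E\cup R$. If a set $F$ as in Definition 4(ii) exists, line 4 deletes none of its vertices, because the first one deleted would have a child in its own c-component. Then $D$ is not a c-component of $N_D$. Conversely, if the c-component of $N_D$ containing $D$ is larger than $D$, it is such a set $F$. So line 4 tests freeness, and the algorithm succeeds exactly when the criterion holds.

Suppose it succeeds. By Lemmas 2 and 3, $N_D$ has a known chain. The vertices of $D$ lie outside $R$ and are successively removable in reverse topological order, so $N_D\setminus D$ also has a known chain. The ratio in line 4 is thus known, and it equals $Q[D]=Q^*[D]$ by (Q2) and (Q3). The factors in line 3 are known by Lemma 1.

For both kinds of block, $\Lambda[B]=\sum_{B\setminus(W\cup Y)}Q^*[B]$. By (Q1) and (1),

$$P^*_x(y)=\sum_{A\setminus Y}Q^*[A]=\sum_{(A\cap W)\setminus Y}\ \prod_B\Lambda[B].$$

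Any other variable left unsummed does not affect the value and may be fixed arbitrarily. Only (Q1)–(Q3) and arithmetic were used.

Lemma 1 contributes $O(n)$ factors. Each of the at most $n$ c-components needs $O(n^2)$ swaps. This gives $O(n^3)$ table operations, and all the graph computations are polynomial. ∎

## B. Appendix: Proofs in Section 5

The parity terms below are related to those of Shpitser and Pearl (2006) and to the perturbations of the uniform distribution used by Evans (2018). Letting parameters diverge while their image converges is the device behind border rank (Bini et al., 1979).

### B.1. Signed Models

Fix finite domains and finitely many independent uniform latent signs, each attached to a bidirected edge. A *signed pair* assigns to each vertex $i$ two real functions $k_i,k_i^*$ of its value, its parents and its incident latent signs. Each function sums to one over the value of $i$, and $k_i=k_i^*$ for $i\notin T$. Distributions and c-factors are defined by the usual truncated products. If all these kernels are positive, we have an ordinary positive pair.

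**Lemma 4.** *Suppose $P^*_x(y)$ has a closed form. Consider signed pairs on fixed domains and latent signs, with all $P_e(S=1)\neq0$, whose inputs converge to the uniform tables. Then $P^*_x(y)$ converges to the uniform distribution on $Y$, for every $x$.*

*Proof.* The signed pairs form an affine space, in which those with positive kernels form a nonempty open set. On that set, $p_2\,P^*_x(y)=p_1$. Multiplying by a power of $\prod_eP_e(S=1)$ turns this into a polynomial identity in the kernels. It therefore holds for every signed pair with all $P_e(S=1)\ne0$.

The pair with uniform kernels is positive and has uniform input. At that input $p_2\neq0$, and $p_1/p_2$ is the uniform probability of $y$. The result follows by continuity. ∎

We build signed pairs from the following parts.

A *layer* is a labelled copy of an induced subgraph of the diagram. Its copies of vertices are called *cells*. Each arrow in each layer carries its own $\pm1$ bit, owned by the cell at its tail. Designated cells also own a *terminal* bit. A cell is *active* if it owns a bit.

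The value of a variable is the vector of bits owned by its cells, or one unused bit if there are none. Let $b(N)$ be the number of bits of the variables in $N$. The *monomial* of a cell is the product of the bits on its incoming and outgoing arrows and its terminal bit, if any. It depends only on the corresponding variable and its parents.

An *atom* is a nonempty set of cells whose underlying vertex set, its *support*, is c-connected, and which contains an active cell at each vertex of the support. Given a finite collection of atoms, a *packing* $\Pi$ is a possibly empty subcollection in which no two atoms share a cell. Write $m_\Pi$ for the product of the monomials of all cells it covers.

**Lemma 5.** *Give each atom $\alpha$ real weights $\theta_\alpha,\theta^*_\alpha$, equal unless its support meets $T$. There is a signed pair, with latent signs not depending on the weights, in which*

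$$Q[N]=2^{-b(N)}\sum_{\Pi\text{ supported in }N}m_\Pi\prod_{\alpha\in\Pi}\theta_\alpha, \tag{2}$$

*and likewise for $Q^*$ with $\theta^*$. If all weights are sufficiently small, the kernels can be taken positive.*

*Proof.* For each atom choose a bidirected spanning tree of its support, and put a new latent sign on each tree edge. Choose a root, in $T$ if possible. Fix $\delta>0$.

For $i$ in the support of $\alpha$, let $\phi_{\alpha,i}$ be the product of the monomials of the cells of $\alpha$ at $i$, the signs on its tree edges at $i$, and a coefficient. The coefficient is $\delta$ away from the root and $\theta_\alpha\delta^{1-|\mathrm{supp}\,\alpha|}$ at the root. Define

$$k_i=2^{-b(i)}\sum_{\Pi_i}\ \prod_{\alpha\in\Pi_i}\phi_{\alpha,i},$$

where $\Pi_i$ ranges over the packings all of whose atoms have $i$ in their support. Define $k_i^*$ in the same way from $\theta^*$. The two kernels agree outside $T$.

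Every term with $\Pi_i\neq\emptyset$ contains some bit of $i$ exactly once. Such terms sum to zero over the value of $i$, so $k_i$ sums to one.

Expand $\prod_{i\in N}k_i$ and average over the latent signs. A term survives exactly when each atom is chosen at all vertices of its support or at none. The chosen atoms then form a packing supported in $N$, and each such packing arises once. This proves (2). For positivity, take $\delta$ small and then the weights small. ∎

We will repeatedly use the following observation.

**Boundary rule.** *If a packing covers the set $C$ in some layer, that layer contributes to $m_\Pi$ the terminal bits of $C$ and the bits of the arrows with exactly one end in $C$.*

### B.2. Proof for Theorem 3

Fix a block $B$ of $A$ that is not readable and a c-component $D\subseteq B$ that is not free.

**Layers.**

1. The *query layer* is a copy of $A$, with a terminal bit at each vertex of $Y$. Let $\chi$ be the product of these bits.
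2. The *core layer* is a copy of $R$, with a terminal bit at $S$. This is the only bit of $S$, and $S=1$ means that it equals $+1$.
3. Call $B$ *gated* if $B\cap Y\subseteq W$, in which case $h(B)\ne B$. Call a block of $R$ *gated* if it avoids $T\cup\{S\}$, in which case its hull meets $E$. Each gated block $H$ has its own *hull layer*, a copy of $h(H)$. We regard $B$ as a block of the query layer, distinct from the blocks of the core layer even if it coincides with one as a set.
4. If $D$ avoids $T\cup E$, there is a *fusion layer*. It is a copy of the largest c-connected set $F$, with $D\subseteq F\subseteq N_0$, in which every vertex of $F\setminus(D\cup R)$ has a child in $F$. By maximality, $F\cap R$ is a union of c-components of $R$. Since $D$ is not free, $F$ meets $R$ or $F\ne D$.

**Atoms.**

1. The *basic* atoms are the c-components of the query layer and of the core layer.
2. For each gated block $H$ and each c-component $C$ of $h(H)$, there is a *hull* atom. It consists of the cells of $C$ in the hull layer of $H$ and the cells of $C\cap H$ in the layer to which $H$ belongs.
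3. The *pivots* are the basic atom $D$ and, if $B$ is gated, the hull atom of $B$ whose support contains $D$. If the fusion layer exists, each pivot $\pi$ has a *fused* atom $\hat\pi$. It consists of $\pi$, the core cells of $F\cap R$, and the whole fusion layer.

All query and core cells are active. So are the hull cells outside $H$ and the fusion cells outside $D\cup R$. All the supports are c-connected, so these sets are atoms. Every atom meets every layer in a union of c-components of that layer. A packing contains at most one pivot or fused atom, since all of these contain the query cells of $D$.

**Weights.** Let $t\to\infty$.

- Each basic core atom has weight $t^{2n}$.
- The basic atom $D$ has weight $t^{c(A)-1}$. The other basic query atoms have weight $1/t$.
- Each gated block $H$ has one *special* hull atom. For $B$ it is the pivot, and for a core block it is one whose support meets $E$. The other hull atoms have weight $1/t$. The special weight is determined by

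$$\prod_{\text{hull atoms of }H}\theta_\alpha=-\prod_{\text{basic atoms of }H}\theta_\alpha. \tag{3}$$

- The fused atom $\hat\pi$ has weight $-\theta_\pi\,t^{2n\,c(F\cap R)}$.

These weights apply in both domains, with two exceptions permitted by Lemma 5. If $D$ meets $T$, the pivots have source weight zero. Basic core atoms that meet $T$ have target weight zero.

The hull pivot has exponent $c(A)-c(B)+c(h(B))-1$. Hence every pivot has weight $O(t^{2n-1})$.

**Claim 1.** *The source input converges to the uniform table.*

Apply (2) to $N_0$ at $S=1$. The special hull atoms of core blocks meet $E$, so they do not occur. Call a packing *full* if each c-component of the core layer is covered by its basic atom or by a fused atom.

A packing that is not full collects at most $c(R)-1$ factors $t^{2n}$ and at most one pivot weight. Its weight is $O(t^{2n\,c(R)-1})$.

Consider the full packings that contain a pivot or a fused atom. If $D$ meets $E$, there are none. If $D$ meets $T$, they have weight zero. Otherwise, a full packing containing a pivot $\pi$ contains every basic core atom. Replace $\pi$ and the basic core atoms of $F\cap R$ by $\hat\pi$. This is a bijection onto the full packings containing $\hat\pi$. It reverses the sign of the weight. It preserves the monomial, because a wholly covered fusion layer contributes $1$. These packings therefore cancel.

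Every remaining full packing consists of all the basic core atoms and some atoms of weight $1/t$. The one with no additional atoms has monomial $S=1$. Thus

$$Q[N_0]=2^{-b(N_0)}\,t^{2n\,c(R)}\big(1+O(1/t)\big)$$

at every assignment. So $P_e(S=1)\ne0$ for large $t$, and the claim follows by normalizing.

**Claim 2.** *The target input converges to the uniform table.*

Summing $Q^*[V]$ over $V\setminus W$ retains exactly the packings supported in $V$ whose monomials contain no bit of $V\setminus W$. Call these *visible*.

By the boundary rule, no link crosses the boundary of the set that a visible packing covers in any layer. That set is therefore a union of blocks. In particular, each hull layer is covered entirely or not at all.

Suppose a visible packing covers $B$ in the query layer. Visibility of the terminal bits gives $B\cap Y\subseteq W$, so $B$ is gated. The packing uses either all basic atoms of $B$ or all its hull atoms, with the pivot possibly fused. Switch between these two alternatives, keeping the pivot fused if it was. This is an involution on such packings. It preserves the monomial and, by (3), reverses the sign of the weight. These packings cancel.

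The remaining visible packings contain no fused atom and no atom of $B$. Consider those that cover some block of the core layer. No covered block contains $S$. If a covered block meets $T$, it is covered by basic atoms, and the packing has target weight zero. Otherwise all covered blocks are gated. Switching the first one, in a fixed order of blocks, cancels these packings by (3).

Only packings of basic query atoms outside $B$ are left. The empty packing contributes $1$ and the others contribute $O(1/t)$. Thus $P^*(w)=2^{-b(W)}(1+O(1/t))$.

**Claim 3.** *The uniform average over $x$ of $\sum_y\chi(y)P^*_x(y)$ equals $1$ for every $t$.*

By (2) and orthogonality of distinct monomials, this average is the total target weight of the packings supported in $V\setminus X$ with $m_\Pi=\chi$. Take such a packing. In no layer does an arrow cross the boundary of its covered set.

Every vertex of $R$ has a directed path within $R$ to $S$, and $S$ is not covered. Hence no core cell is covered.

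Each hull layer is covered entirely or not at all. Covering the hull layer of a core block would cover core cells, so this does not occur. If the hull layer of $B$ were covered, $h(B)$ would avoid $X$. Each vertex of $h(B)$ has a directed path within $h(B)$ to $B$, so we would have $h(B)\subseteq A$. As $B$ is a block of $A$, this contradicts $h(B)\neq B$.

If a fused atom occurred, then $F\cap R=\emptyset$, since no core cell is covered. Hence $F\ne D$. Also, $F$ would avoid $X$, and each of its vertices would have a directed path within $F$ to $D$. Then $F\subseteq A$, contradicting that $D$ is a c-component of $A$.

So only basic query atoms occur. They cover $Y$, and no arrow crosses their boundary, so they cover all of $A$. This packing has monomial $\chi$ and weight $t^{c(A)-1}\,t^{-(c(A)-1)}=1$, which proves the claim.

If a closed form existed, Claims 1 and 2 and Lemma 4 would force the average in Claim 3 to tend to $0$. This is a contradiction. ∎

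### B.3. Proof for Theorem 4

Choose $B$, $D$ and, when it is defined, $F$ as in B.2, using the original diagram. The added edges at $S$ change neither $A$ nor its blocks, c-components and hulls.

If $F$ meets $R$, replace it by $F\cup R$, which is now c-connected and contains $S$. In either case $F\neq D$, and every vertex of $F\setminus(D\cup\{S\})$ has a child in $F$.

Repeat the construction of layers and atoms with $\{S\}$ in place of $R$. There are now no gated core blocks. Use the following weights.

- The basic core atom $\{S\}$ has weight $0$.
- The basic atom $D$ has weight $\eta$, and the weight of the hull pivot is determined by (3).
- All other basic and hull atoms have weight $\varepsilon$.
- Each fused atom $\hat\pi$ has weight $-\theta_\pi$.

As before, the pivots have source weight zero if $D$ meets $T$. Only pivots and fused atoms depend on $\eta$, and their weights are proportional to it. Fix a small $\varepsilon>0$. By Lemma 5, every sufficiently small $\eta$, including $0$, gives a positive pair.

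In the source, discard the packings containing the atom $\{S\}$, which have weight zero. If $D$ meets $T\cup E$, pivots contribute nothing. Otherwise, exchanging $\pi$ with $\hat\pi$ preserves the monomial at $S=1$ and reverses the sign of the weight. So $Q[N_0]$ does not depend on $\eta$.

In the target, a visible packing that contains a pivot or a fused atom covers $B$. These packings cancel as in Claim 2, so $P^*(w)$ does not depend on $\eta$.

Finally, the argument of Claim 3 gives the average $\eta\,\varepsilon^{c(A)-1}$. The pairs with $\eta=0$ and with small $\eta>0$ thus have the same input and different effects. The last assertion of the theorem follows because a closed form implies identifiability. ∎

### B.4. Proof for Proposition 1

The block $\{Z_1,Z_2\}$ of $A$ has $X$ in its hull, so it is not readable. The set $\{Z_1,Z_2,Z_3,S\}$ is anchored, so this block meets $R$ and is not free. By Theorem 3, there is no closed form.

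For identifiability we use the classical uniqueness argument for fitting a table to given margins (see Csiszár, 1975). Take two positive pairs with the same input. Fix $x$, and let $\mu,\mu'$ be their distributions $P_x(z_1,z_2)$. Both have margins $P^*(z_1\mid x)$ and $P^*(z_2)$. In each pair,

$$P_x(z_1,z_2,z_3\mid S=1)\ \propto\ P_x(z_1,z_2)\,P(z_3\mid z_1)\,P(S=1\mid z_2,z_3).$$

Fixing $z_3$ and comparing the pairs gives $\log(\mu/\mu')=f(z_1)+g(z_2)$ for some functions $f,g$. Since the margins agree,

$$\sum_{z_1,z_2}(\mu-\mu')\log(\mu/\mu')=0.$$

Each summand is nonnegative and vanishes only where $\mu=\mu'$. Hence $\mu=\mu'$, and

$$P^*_x(y)=\sum_{z_1,z_2}P_x(y\mid z_1,z_2,S=1)\,\mu(z_1,z_2)$$

is the same in both pairs. ∎
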